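# The Price of Pooling: Tight Head-Dimension Bounds for Scale-Free Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-Free Attention (SFA) replaces distant keys by block means. Its reverse Kullback–Leibler (KL) error relative to full attention is known to be bounded independently of the token count $N$ when the logits are exactly logarithmic in distance. We determine how much of this guarantee is available at head dimension $d$. We consider all heads whose block-mean logits, including those of the exact local tokens, follow a power law of exponent $0<\alpha<2$ to a fixed tolerance. For a large constant $C_0$ and $C_0\ln N\le d\le N/C_0$, the smallest query-averaged error in this class is $\Theta(\ln^2(N/d)/d)$. When $\ln N\ll d\ll\ln^2N$, it is $(1+o(1))\,\alpha^2\ln^2N/(8d)$. Bounded error is therefore possible exactly when $d=\Omega(\ln^2N)$. For any positive tolerance, a constant dimension lets SFA follow the power law at every resolution, but its error must then grow as a power of $N$. The main tool is an inequality between the trace, the rank, and the row-wise log-sum-exp of a matrix, which we prove by stochastic localization. The lower bounds assume nothing about norms or positional encodings.

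## 1 Introduction

Efficient attention is most useful when it remains accurate as resolution grows. Huang, You, and Chen (2026) observed that the aggregate attention of a pretrained diffusion transformer decays with distance roughly as $r^{-\alpha}$, with $\alpha=1.414$. This led them to SFA, which keeps nearby tokens and mean-pools distant ones in blocks that grow with distance. Their Theorem 4.2 bounds the reverse KL error by $\alpha^2\ln^2(1+\eta)/8$, where $\eta$ bounds the ratio of block diameter to distance. Neither $N$ nor $d$ appears in this bound.

The theorem assumes exactly logarithmic logits on pooled blocks, and its extension allows a residual of bounded oscillation. Logits, however, are inner products in $\mathbb R^d$. The key directions that let a query prefer its neighbors are also visible to distant queries, for which they act as variation within a block. We ask how small the resulting error can be when queries and keys are chosen freely, subject only to the block means following the power law. We make three contributions.

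**The optimal error at each dimension.** For $0<\alpha<2$, we determine the smallest query-averaged error up to constant factors for $C_0\ln N\le d\le N/C_0$, and with its leading constant for $\ln N\ll d\ll\ln^2N$. A fixed error budget thus limits the token count to $\exp(O(\sqrt d))$. This limit holds for every choice of partitions that keeps the query's own token exact and whose block means follow the power law.

**A trace inequality for softmax.** If a matrix of rank at most $d$ has centered rows and mean diagonal entry $\Delta\ge0$, then its average row-wise log-mean-exp is at least $\Delta-d\ln(1+\Delta/d)$. For any head, this gives a lower bound on SFA's error that can be computed from SFA's own scores.

**Power laws in constant dimension.** For every positive tolerance, we construct heads of dimension independent of $N$ whose pooled attention follows the power law. For $0<\alpha<2$ and $C_0\le d\le C_0\ln N$, the optimal error is $(N^{1/d}\ln N)^{\Theta(1)}$.

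## 2 Related Work

**Pooled attention.** SFA builds on the hierarchies of Zhu and Soricut (2021) and Kang et al. (2023). The closest analysis to ours is that of Huang et al. (2026). They prove that SFA minimizes reverse KL among blockwise uniform distributions, and they give upper bounds in terms of within-block variation. Hu et al. (2026) point out that mean logits represent a block well only when its logits are nearly uniform. We determine how much error the head dimension forces.

**Limits imposed by dimension.** Rank restricts the distributions that a softmax can represent (Yang et al., 2018; Bhojanapalli et al., 2020). Conangla Planes (2026) proves quantitative rank–KL bounds for attention. The main lower bound there needs moment assumptions and carries the smallest target probability as a factor. Wu, Du, and Peng (2026) derive a context-length limit from a conflict between positional sensitivity and semantic stability. Their mechanism resembles ours, but is specific to rotary encodings. Running-time and coreset lower bounds (Alman and Song, 2023; Haverbeck et al., 2026; Liberty et al., 2026) exhibit hard inputs, whereas our lower bounds hold for every head with the power-law profile.

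**Trace inequalities and localization.** The classical inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$ underlies rank bounds for perturbed identity matrices (Alon, 2009). It suggests an error of $\Delta^2/(2d)$, but does not prove one, because rare negative logits can supply the variance at little cost in KL. We overcome this with the stochastic localization of Eldan (2013); see also El Alaoui and Montanari (2022). Our two-replica calculation is in the spirit of Comets and Neveu (1995). The constructions use random projections (Johnson and Lindenstrauss, 1984) and random sign sketches (Charikar et al., 2002).

## 3 Scale-Free Heads

Consider an $L\times L$ unit grid with positions $x_i$, where $L\ge8$ is a power of two and $N=L^2$. A head consists of queries and keys $q_i,k_j\in\mathbb R^d$, with logits $z_{ij}=q_i^\top k_j$. The usual factor $1/\sqrt d$ is absorbed in the queries. We write $\mathbb E_i$ and $\mathbb E_j$ for uniform averages over tokens. A bar denotes a block mean, as in $\bar z_{iB}=|B|^{-1}\sum_{j\in B}z_{ij}$, and $\bar z_i$ is the mean of the whole row.

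### 3.1 The multiscale partition

Squares of level $0$ are single tokens, with side $s_0=1$. For $1\le\ell\le n:=\log_2L-1$, squares of level $\ell$ are the aligned squares of side $s_\ell=2^{\ell+1}$. A level-$1$ square has 16 children, and each higher square has four. The level-$n$ square is the whole grid, denoted $\mathsf G$.

For $\ell\ge1$, let $\mathcal N_\ell(i)$ be the $3\times3$ neighborhood of the level-$\ell$ square containing $i$, clipped at the boundary. For $0\le\ell<n$, let $\mathcal W_\ell(i)$ consist of the children of the squares in $\mathcal N_{\ell+1}(i)$. The SFA partition is

$$\mathcal P_i=\mathcal W_0(i)\cup\bigcup_{1\le\ell<n}\big(\mathcal W_\ell(i)\setminus\mathcal N_\ell(i)\big).$$

### 3.2 Pooling and its error

Full attention and SFA assign to a token $j\in B\in\mathcal P_i$ the weights

$$a_{ij}=\frac{e^{z_{ij}}}{Z_i},\qquad \widehat a_{ij}=\frac{e^{\bar z_{iB}}}{\widehat Z_i},\qquad\text{where}\quad Z_i=\sum_je^{z_{ij}},\quad \widehat Z_i=\sum_{B\in\mathcal P_i}|B|e^{\bar z_{iB}}.$$

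Since $z_{ij}-\bar z_{iB}$ has mean zero on each block, the reverse KL error is

$$K_i:=D_{\rm KL}(\widehat a_i\|a_i)=\ln(Z_i/\widehat Z_i),\tag{1}$$

as shown by Huang et al. (2026). We study $\bar K=\mathbb E_iK_i$.

### 3.3 The power-law model

Let $r(x,j)=\max\{\|x-x_j\|_2,1\}$ and $r_{ij}=r(x_i,j)$. The truncation treats a token's distance to itself like its distance to a nearest neighbor. Exactly logarithmic logits are too restrictive for an efficient head.

**Proposition 3.1.** *Suppose $z_{ij}=b_i-\alpha_i\ln r_{ij}$, with $\alpha_i>0$, for every $i$ and every $j$ in a pooled block of $\mathcal P_i$. Then $d\ge cN$ for all large $N$, where $c>0$ is an absolute constant.*

We therefore constrain only the scores that SFA evaluates. Fix $\alpha>0$ and define

$$U(x,B)=-\frac{\alpha}{|B|}\sum_{j\in B}\ln r(x,j).$$

A head is **$\varepsilon$-scale-free** if there are offsets $b_i$ such that

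$$|\bar z_{iB}-b_i-U(x_i,B)|\le\varepsilon\qquad\text{for all }i\text{ and all }B\in\mathcal P_i.\tag{2}$$

At $\varepsilon=0$, its SFA weights are exactly those produced by logarithmic logits. Variation within pooled blocks is unrestricted. Let $\mathcal K_\varepsilon(N,d)$ be the infimum of $\bar K$ over all $\varepsilon$-scale-free heads of dimension $d$.

## 4 Approximation and Head Dimension

**The optimal error.** Our main result covers dimensions from a large constant to a constant fraction of $N$.

**Theorem 4.1.** *Fix $0<\alpha<2$ and $\varepsilon\ge0$. There is a constant $C_0$ such that the following hold for all large $N$. The constant $C_0$ and the implied constants depend only on $\alpha$ and $\varepsilon$.*

*(a) If $\varepsilon>0$ and $C_0\le d\le C_0\ln N$, then*

$$\ln\mathcal K_\varepsilon(N,d)=\Theta\Big(\frac{\ln N}{d}+\ln\ln N\Big).$$

*(b) If $C_0\ln N\le d\le N/C_0$, then*

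$$\mathcal K_\varepsilon(N,d)=\Theta\Big(\frac{\ln^2(N/d)}{d}\Big).$$

*(c) If $d/\ln N\to\infty$ and $d/\ln^2N\to0$, then*

$$\mathcal K_\varepsilon(N,d)=(1+o(1))\,\frac{\alpha^2\ln^2N}{8d}.$$

Padding with zeros shows that $\mathcal K_\varepsilon$ is nonincreasing in $d$. It therefore stays bounded exactly when $d=\Omega(\ln^2N)$, and it tends to zero exactly when $d/\ln^2N\to\infty$. Part (a) includes the existence of scale-free heads of dimension $\lceil C_0\rceil$ at every large resolution. Following the power law thus needs only constant dimension, while doing so in agreement with full attention needs dimension of order $\ln^2N$.

**The cost of local contrast.** For $\Delta\ge0$, define

$$\Phi_d(\Delta)=\Delta-d\ln(1+\Delta/d).$$

This function increases with $\Delta$ and satisfies

$$\frac{\Delta^2}{2(d+\Delta)}\le\Phi_d(\Delta)\le\frac{\Delta^2}{2d}.\tag{3}$$

**Theorem 4.2.** *Let $(g_{ij})$ be a real $N\times N$ matrix of rank at most $d$ whose rows sum to zero. If $\Delta=\mathbb E_ig_{ii}\ge0$, then*

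$$\mathbb E_i\ln\mathbb E_je^{g_{ij}}\ge\Phi_d(\Delta).$$

No boundedness, symmetry, or positivity is assumed. Applying the theorem to centered logits gives the following bound, in which $\nu$ is the uniform distribution on tokens.

**Corollary 4.3.** *Take any head of dimension $d$ and any partitions in place of the $\mathcal P_i$. If $\Delta=\mathbb E_i(z_{ii}-\bar z_i)\ge0$, then*

$$\bar K\ge\Phi_d(\Delta)-\mathbb E_iD_{\rm KL}(\nu\|\widehat a_i).\tag{4}$$

*Suppose instead that $0<\alpha<2$, that the partition of each query $i$ contains $\{i\}$, and that (2) holds for these partitions. Then, for large $N$ and a constant $C$ depending only on $\alpha$ and $\varepsilon$,*

$$\bar K\ge\Phi_d(\alpha\ln L-C)-C.\tag{5}$$

For the SFA partition, the right side of (4) depends only on the $O(N\ln N)$ scores that SFA already computes. The partitions in (5) may depend on content and may have any number of blocks, of any shapes.

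The bound reflects two features of a power law with $\alpha<2$. Nearby logits exceed the row mean by about $\alpha\ln L$, which by Theorem 4.2 forces full attention away from the uniform distribution. The pooled weights, however, stay within bounded divergence of uniform. The difference between these two divergences is exactly the pooling error.

## 5 Discussion and Limitations

The measured exponent $1.414$ lies in the range of Theorem 4.1. Some restriction on $\alpha$ is necessary: for $\alpha>2$, distant blocks carry little mass, and dimension $O(\ln N)$ already gives bounded error (Appendix A.4).

Our results concern the reverse KL divergence for which SFA is optimal. They do not give lower bounds on total variation, on output error for particular values, or on the loss in generation quality. Variation within a block may average out against smooth values, and pooling it away may even help. Condition (2) also applies to each query, whereas the published measurements aggregate over queries and omit the diagonal. Inequality (4) needs no profile assumption.

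The results are asymptotic, and we report no experiments. For $\alpha=1.414$ and $d=72$, the expression $\alpha^2\ln^2N/(8d)$ is about $0.24$ at $N=4096$ and $0.54$ at $N=262{,}144$. The additive constants matter at these sizes, so there is no conflict with SFA's reported performance.

## 6 Conclusion

For scale-free heads with $0<\alpha<2$, SFA's error can remain bounded as resolution grows if and only if the head dimension is at least of order $\ln^2N$. A trace inequality for softmax gives the obstruction, and matching constructions show that it is sharp.

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
- S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. ICML, 2020.
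- M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- F. Comets and J. Neveu. The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. *Comm. Math. Phys.* 166, 1995.
- G. Conangla Planes. How much rank does LoRA need? Rank–error bounds for transformer attention. arXiv:2608.26052, 2026.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- X. Hu et al. Hierarchical sparse attention done right: toward infinite context modeling. arXiv:2607.02980, 2026.
- Z. Huang, T. You, and G. Chen. SFA: a statistical physics-inspired diffusion transformer for efficient and high-quality image generation. arXiv:2611.00027, 2026.
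- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- Y. Kang, G. Tran, and H. De Sterck. Fast multipole attention. Preprint, 2023.
- E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- Y. Wu, Y. Du, and H. Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929, 2026.
- Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. ICLR, 2018.
- Z. Zhu and R. Soricut. H-Transformer-1D: fast one-dimensional hierarchical attention for sequences. ACL, 2021.

## A Theoretical Details

**Organization of the analysis.** Appendix A.1 collects spatial estimates, and Appendix A.2 proves Theorem 4.2. Appendix A.3 proves Corollary 4.3 and all lower bounds in Theorem 4.1. Appendices A.4–A.6 prove the upper bounds in parts (b), (c), and (a), respectively. Appendix A.7 proves Proposition 3.1.

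**Notation and scope.** Positive constants $c,C$ depend only on $\alpha$ and $\varepsilon$, and may change between lines. We write $s_B$ for the side of a square $B$. The following facts come directly from Section 3.1:

- $\mathcal N_\ell(i)\subseteq\mathcal W_\ell(i)$ for $1\le\ell<n$, and $|\mathcal W_\ell(i)|\le144$ for all $\ell$.
- Each square $B$ in $\mathcal W_\ell(i)$ or $\mathcal N_\ell(i)$ is a union of blocks of $\mathcal P_i$, and its tokens lie within distance $10s_B$ of $x_i$.
- For $\ell\ge1$, a level-$\ell$ square outside $\mathcal N_\ell(i)$ lies inside one block of $\mathcal P_i$, at distance at least $s_\ell$ from $x_i$.

### A.1 Spatial estimates

For any $x\in\mathbb R^2$, the $k$th closest token has $r(x,j)\ge c\sqrt k$. Hence, for a square $B$ and $0<\beta<2$,

$$\frac1{|B|}\sum_{j\in B}r(x,j)^{-\beta}\le C_\beta\, s_B^{-\beta}.\tag{6}$$

The case $\beta=1$ bounds the gradient of $U(\cdot,B)$, so

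$$|U(x,B)-U(x',B)|\le C\|x-x'\|_2/s_B.\tag{7}$$

By Jensen's inequality, it also gives $U(x,B)\le-\alpha\ln s_B+C$. If all of $B$ lies within distance $10s_B$ of $x$, the reverse estimate is immediate, and

$$|U(x,B)+\alpha\ln s_B|\le C.\tag{8}$$

Now let $\alpha<2$ and take an $\varepsilon$-scale-free head. Let $Q$ be $\{i\}$ or a member of some $\mathcal N_\ell(i)$, which includes the case $Q=\mathsf G$. Averaging (2) over the blocks in $Q$ and using (8) gives

$$|\bar z_{iQ}-b_i+\alpha\ln s_Q|\le C.\tag{9}$$

Jensen's inequality gives $|B|e^{U(x_i,B)}\le\sum_{j\in B}r_{ij}^{-\alpha}$. Together with (2), (6), and (9), this yields

$$\sum_{B\in\mathcal P_i,\ B\subseteq Q}|B|e^{\bar z_{iB}-\bar z_{iQ}}\le C|Q|.\tag{10}$$

For $Q=\mathsf G$, this says $\widehat Z_i\le CNe^{\bar z_i}$. Since all distances are at most $2L$, every block satisfies $\bar z_{iB}\ge\bar z_i-C$. Consequently,

$$D_{\rm KL}(\nu\|\widehat a_i)=\ln(\widehat Z_i/N)-\bar z_i\le C,\qquad \widehat Z_i\le CNe^{\bar z_{iB'}}\tag{11}$$

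for every nonempty union $B'$ of blocks. For $Q=\{i\}$ and $Q=\mathsf G$, these arguments apply to any partition that contains $\{i\}$ and satisfies (2).

### A.2 Proof of the trace inequality

We construct a random pair of indices whose joint law is close to uniform in relative entropy, but whose expected matrix entry is a prescribed fraction of $\Delta$.

*Proof of Theorem 4.2.* Write $g_{ij}=q_i^\top k_j$ with vectors in $\mathbb R^d$. The rows sum to zero, so subtracting the mean key leaves $g$ unchanged. We may therefore assume $\mathbb E_jk_j=0$. Fix $\tau,T>0$. For a probability vector $p$, define

$$m=\sum_jp_jk_j,\qquad \mu=\sum_jp_jq_j,\qquad A=\sum_jp_j(k_j-m)(k_j-m)^\top,$$

$$R=\sum_jp_jq_j(k_j-m)^\top,\qquad f_j=(A+\tau I)^{-1/2}(k_j-m).$$

Let $W$ be a standard Brownian motion in $\mathbb R^d$, with filtration $(\mathcal F_t)$, and let $p(t)$ solve

$$\mathrm dp_j=p_j\,f_j^\top\mathrm dW,\qquad p_j(0)=1/N.$$

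To construct the solution, solve $\mathrm d\omega_j=f_j^\top\mathrm dW-\frac12\|f_j\|^2\mathrm dt$ from $\omega_j(0)=-\ln N$, with $f_j$ evaluated at $\operatorname{softmax}(\omega)$. These coefficients are bounded and Lipschitz. Since $\sum_jp_jf_j=0$, the sum $\sum_je^{\omega_j}$ stays equal to one, and $p_j=e^{\omega_j}$ is the required process. All local martingales below are bounded on $[0,T]$, and hence are martingales. In particular,

$$\mathrm dm=A(A+\tau I)^{-1/2}\mathrm dW,\qquad \mathrm d\mu=R(A+\tau I)^{-1/2}\mathrm dW.$$

First, we bound the growth of $h(t)=\mathbb E[\mu_t^\top m_t]$. We have $h(0)=0$, and Itô's formula gives

$$h'(t)=\mathbb E\operatorname{tr}\big(R(A+\tau I)^{-1}A\big)=\mathbb E\operatorname{tr}R-\tau\,\mathbb E\operatorname{tr}\big(R(A+\tau I)^{-1}\big).$$

Because $\operatorname{tr}R=\sum_jp_jg_{jj}-\mu^\top m$, the first term is $\Delta-h(t)$. Let $M=\max_j\|q_j\|$. By Cauchy–Schwarz and the inequality $a/(a+\tau)^2\le1/\tau$ for $a\ge0$,

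$$\tau\big|\operatorname{tr}\big(R(A+\tau I)^{-1}\big)\big|\le M\tau\sqrt{\operatorname{tr}\big(A(A+\tau I)^{-2}\big)}\le M\sqrt{\tau d}.$$

Solving the resulting differential inequality gives

$$h(T)\ge(1-e^{-T})(\Delta-M\sqrt{\tau d}).\tag{12}$$

Second, we bound the movement of $m$. The matrix $A+mm^\top=\sum_jp_jk_jk_j^\top$ is a martingale, so $A$ has drift $-A^2(A+\tau I)^{-1}\succeq-A$. Thus $e^tA_t$ has positive semidefinite drift, and $\mathbb E[A_T\mid\mathcal F_s]\succeq e^{s-T}A_s$ for $s\le T$. It follows that

$$\mathbb E\big[(m_T-m_s)(m_T-m_s)^\top\mid\mathcal F_s\big]=A_s-\mathbb E[A_T\mid\mathcal F_s]\preceq(1-e^{s-T})A_s.$$

Taking the trace against $(A_s+\tau I)^{-1}$ yields

$$\mathbb E\big\|(A_s+\tau I)^{-1/2}(m_T-m_s)\big\|^2\le d(1-e^{s-T}).\tag{13}$$

Third, we introduce two replicas. Set $\Lambda_{ij}(t)=\int_0^tf_i^\top f_j\,\mathrm ds$. By Itô's formula, $p_ip_je^{-\Lambda_{ij}}$ is a martingale, also when $i=j$. Therefore

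$$\mathbb E\big[p_i(T)p_j(T)e^{-\Lambda_{ij}(T)}\big]=N^{-2}.$$

Given the path, draw indices $\mathrm i,\mathrm j$ independently from $p(T)$. Let $F_i=\ln\mathbb E_je^{g_{ij}}$. Jensen's inequality gives

$$\mathbb E\big[g_{\mathrm{ij}}-F_{\mathrm i}-\Lambda_{\mathrm{ij}}(T)\big]\le\ln\sum_{i,j}N^{-2}e^{g_{ij}-F_i}=0.\tag{14}$$

Here $\mathbb Eg_{\mathrm{ij}}=h(T)$, and $\mathrm i$ is marginally uniform. Moreover, $\sum_jp_j(T)f_j(s)=(A_s+\tau I)^{-1/2}(m_T-m_s)$. Hence (13) gives

$$\mathbb E\Lambda_{\mathrm{ij}}(T)=\int_0^T\mathbb E\Big\|\sum_jp_j(T)f_j(s)\Big\|^2\mathrm ds\le d(T-1+e^{-T}).$$

Substitute this bound and (12) into (14), and let $\tau\to0$. We obtain

$$\mathbb E_iF_i\ge(1-e^{-T})(\Delta+d)-dT.$$

Choosing $T=\ln(1+\Delta/d)$ proves the theorem. When $\Delta=0$, let $T\to0$. ∎

### A.3 Lower bounds on the pooling error

*Proof of Corollary 4.3.* The matrix $g_{ij}=z_{ij}-\bar z_i=q_i^\top(k_j-\bar k_{\mathsf G})$ has rank at most $d$ and centered rows. By (1),

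$$\ln\mathbb E_je^{z_{ij}-\bar z_i}=K_i+D_{\rm KL}(\nu\|\widehat a_i).\tag{15}$$

Theorem 4.2 now gives (4). Under the second set of assumptions, (9) gives $z_{ii}-\bar z_i\ge\alpha\ln L-C$. Combining this with (4) and (11) gives (5). ∎

The lower bound in Theorem 4.1(c) follows from (3) and (5), since $\ln L=\frac12\ln N$. For part (b), we must remove the additive constant in (5). We do so by also subtracting the coarse part of each row.

*Proof of the lower bound in Theorem 4.1(b).* Choose a level $\ell\ge1$ with $d\le N/s_\ell^2<4d$, which is possible when $C_0$ is large. Coarsen $\mathcal P_i$ by merging the blocks inside each square of $\mathcal N_\ell(i)$. For $B\in\mathcal P_i$, let $B'\supseteq B$ be the resulting block, and put

$$g_{ij}=z_{ij}-\bar z_{iB'}\qquad(j\in B).$$

The subtracted rows are constant on level-$\ell$ squares, so $g$ has rank at most $5d$. Its rows are centered. By (9), when $C_0$ is large,

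$$g_{ii}\ge\alpha\ln s_\ell-C\ge\frac\alpha4\ln(N/d).$$

For $B\in\mathcal P_i$, define

$$\widehat p_B=\frac{|B|e^{\bar z_{iB}}}{\widehat Z_i},\qquad w_B=\frac{|B|}Ne^{\bar z_{iB}-\bar z_{iB'}},\qquad Y_B=\frac1{|B|}\sum_{j\in B}e^{z_{ij}-\bar z_{iB}}\ge1.$$

Equation (1) gives $\sum_B\widehat p_BY_B=e^{K_i}$, and (11) gives $w_B\le C\widehat p_B$. Unmerged blocks have $w_B=|B|/N$. Applying (10) to the at most nine merged squares therefore gives $\sum_Bw_B\le1+C/d$. Taking $C\ge1$, we obtain

$$\mathbb E_je^{g_{ij}}=\sum_Bw_B+\sum_Bw_B(Y_B-1)\le1+\frac Cd+C(e^{K_i}-1)\le e^{CK_i+C/d}.$$

Theorem 4.2, inequality (3), and $d\ge\ln N$ now imply

$$C\bar K+\frac Cd\ge\Phi_{5d}\Big(\frac\alpha4\ln(N/d)\Big)\ge\frac{c\ln^2(N/d)}d.$$

These constants do not depend on $C_0$. Since $N/d\ge C_0$, the term $C/d$ is absorbed when $C_0$ is large. ∎

For small $d$, a stronger obstruction appears. A small error forces many queries to have nearly the same row, but one row can have a logarithmic peak at only a few positions.

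*Proof of the lower bound in Theorem 4.1(a).* Let $g_i(j)=z_{ij}-\bar z_i$, and use the norm $\|g\|_1=\mathbb E_j|g(j)|$. Since $g_i$ is centered, (11) and (15) give

$$\|g_i\|_1=2\mathbb E_j\max\{g_i(j),0\}\le2\ln\big(1+\mathbb E_je^{g_i(j)}\big)\le2K_i+C.$$

At least half of the queries therefore satisfy $\|g_i\|_1\le R:=4\bar K+C$.

The rows $g_i$ span a space of dimension at most $d$. By Auerbach's lemma, this space has a basis $(v_a)$ with $\|v_a\|_1=1$ in which every coordinate of a vector $g$ has absolute value at most $\|g\|_1$. Let $w=d^{-1}\sum_a|v_a|$, so that $\mathbb E_jw(j)\le1$. The maximal squares $B$ with $\bar w_B>4$ are disjoint, and cover at most $N/4$ tokens. Hence at least $N/4$ queries $i$ satisfy both $\|g_i\|_1\le R$ and $\bar w_B\le4$ for every square $B\ni i$.

Divide the coordinate cube into cubes of side at most $1/d$. One of them contains the rows of a set $S$ of these queries with

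$$|S|\ge\frac{N}{4(2Rd+1)^d}.\tag{16}$$

For $i,i'\in S$, we have $|g_i-g_{i'}|\le w$ pointwise. Fix one row $g$ from this set. By (9), every square $B$ that meets $S$ satisfies

$$|\bar g_B-\alpha\ln(L/s_B)|\le C'$$

for a constant $C'$.

Choose an integer $t$ with $\alpha t\ln2>2C'$. For a square $B$ of level at least $t+1$, the $4^t$ descendants $t$ levels below cannot all meet $S$. Otherwise, averaging their lower bounds would contradict the upper bound on $\bar g_B$. Iterating from the root gives

$$|S|\le4^{t+1}(4^t-1)^{\lfloor(n-1)/t\rfloor}\le CN^{1-c}.$$

Comparison with (16) yields $Cd(\bar K+1)\ge N^{c/d}$.

For $d\le C_0\ln N$, inequalities (3) and (5) also give $\bar K\ge c\ln N$. Thus, for large $N$,

$$\ln\bar K\ge\tfrac12\ln\ln N\qquad\text{and}\qquad\ln\bar K\ge\frac{c\ln N}{d}-2\ln\ln N.$$

Adding five times the first inequality to the second proves the claim. ∎

### A.4 Interpolating block means

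The next lemma realizes arbitrary block scores exactly, while controlling the variation within blocks.

**Lemma A.1.** *Let each row $i$ of a matrix $(t_{ij})$ be constant on the blocks of $\mathcal P_i$. For a square $B$ with parent $P$, put $c_{iB}=\bar t_{iB}-\bar t_{iP}$, and let $c_{i\ell}=\max_{B\in\mathcal W_\ell(i)}|c_{iB}|$. For integers $1\le p\le n$ and $D\ge1$, there is a random head of dimension at most $N/s_p^2+144pD$ whose logits $y_{ij}$ have the following properties.*

1. *For every outcome, $\bar y_{iB}=\bar t_{iB}$ for all $i$ and all $B\in\mathcal P_i$.*
2. *If $j$ lies in a level-$\ell$ block of $\mathcal P_i$, then*

$$\mathbb E\,e^{y_{ij}-t_{ij}}\le\exp\Big(\frac1{2D}\sum_{h<\min\{\ell,p\}}c_{ih}^2\Big).$$

*Proof.* Let $B_h(j)$ be the level-$h$ square containing $j$. Telescoping gives

$$t_{ij}=\bar t_{iB_p(j)}+\sum_{h<p}c_{iB_h(j)}.$$

We realize the first term exactly in $N/s_p^2$ coordinates, and give each level $h<p$ its own $144D$ coordinates.

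Color each square $P$ of level $h+1$ by its position modulo three in both axes, and call the color $\kappa(P)$. The members of $\mathcal N_{h+1}(i)$ have distinct colors. Let $a(B)\in\{1,\dots,16\}$ be the index of a child $B$ within its parent. Draw independent uniform vectors $\xi_P\in\{\pm D^{-1/2}\}^D$. For each child $B$ of $P$, define

$$v_B=e_{\kappa(P)}\otimes e_{a(B)}\otimes\xi_P,$$

where the $e$'s are standard basis vectors. The level-$h$ part of key $j$ is $v_{B_h(j)}$, and that of query $i$ is $\sum_{B\in\mathcal W_h(i)}c_{iB}v_B$.

Put $P=B_{h+1}(j)$. The level-$h$ contribution to $y_{ij}$ is zero unless some $P'\in\mathcal N_{h+1}(i)$ has the color of $P$. In that case it equals

$$c_{iB'}\,\xi_{P'}^\top\xi_P,\tag{17}$$

where $B'$ is the child of $P'$ with the same index as $B_h(j)$. The coefficients of siblings sum to zero, so (17) has mean zero over $j\in P$.

Let $j$ lie in a level-$\ell$ block $B\in\mathcal P_i$. If $h\ge\ell$, then $P'=P$, and (17) equals the desired term $c_{iB_h(j)}$. If $h<\ell$, then $P\subseteq B$ and $P\notin\mathcal N_{h+1}(i)$. The desired term is then zero, and the contribution has mean zero over $B$. This proves property 1.

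The contributions with $h<\min\{\ell,p\}$ sum to $y_{ij}-t_{ij}$ and are independent across levels. Each is a coefficient of magnitude at most $c_{ih}$ times an average of $D$ independent signs. The inequality $\cosh x\le e^{x^2/2}$ gives property 2. ∎

*Proof of the upper bound in Theorem 4.1(b).* Take $t_{ij}=U(x_i,B)$ for $j\in B\in\mathcal P_i$. By (8), $c_{i\ell}\le C$. Let $p\ge1$ be the smallest level with $N/s_p^2\le d/2$, so that $p=O(\ln(N/d))$. Put $D=\lfloor d/(288p)\rfloor$, which is at least one when $C_0\ge288$. Lemma A.1 gives a $0$-scale-free head of dimension at most $d$. By (1) and Jensen's inequality,

$$\mathbb EK_i\le\ln\sum_j\widehat a_{ij}\,\mathbb Ee^{y_{ij}-t_{ij}}\le\frac{Cp}D\le\frac{C\ln^2(N/d)}d.$$

Some outcome therefore attains this bound for $\bar K$. ∎

The construction is valid for every $\alpha>0$. When $\alpha>2$, the level-$\ell$ blocks carry total mass $O(2^{-(\alpha-2)\ell})$. Taking $p=n$ gives

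$$\mathbb EK_i\le C\sum_{\ell\ge0}2^{-(\alpha-2)\ell}\big(e^{C\ell/D}-1\big),$$

which is bounded once $D$ is a large constant. This proves the remark in Section 5.

### A.5 Attaining the leading constant

We spend almost all dimensions on a Gaussian projection, and then repair its block means with Lemma A.1.

*Proof of the upper bound in Theorem 4.1(c).* Put $\Delta=\alpha\ln L$ and $\rho_{ij}=\|x_i-x_j\|_2$. The kernel

$$G_{ij}=\frac\alpha2\ln\frac{\rho_{ij}^2+L^2}{\rho_{ij}^2+1}=\frac\alpha2\int_0^\infty\big(e^{-t}-e^{-tL^2}\big)e^{-t\rho_{ij}^2}\,\frac{\mathrm dt}t$$

is a positive mixture of Gaussian kernels. Hence $G_{ij}=\phi_i^\top\phi_j$ for vectors with $\|\phi_i\|^2=\Delta$. Directly from its definition,

$$|G_{ij}-\Delta+\alpha\ln r_{ij}|\le C\big(r_{ij}^{-1}+r_{ij}^2/L^2\big).\tag{18}$$

Let $B$ be a square with parent $P$, and let $j\in B$. By (8) and (18), each of $\phi_j^\top\bar\phi_B$, $\|\bar\phi_B\|^2$, $\bar\phi_B^\top\bar\phi_P$, and $\|\bar\phi_P\|^2$ equals $\Delta-\alpha\ln s_B+O(1)$. Therefore

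$$\|\bar\phi_B-\bar\phi_P\|^2\le C,\qquad\|\phi_j-\bar\phi_B\|^2\le\Delta+C.\tag{19}$$

If $B\in\mathcal P_i$, the distances $r_{ij}$ for $j\in B$ are within a constant factor of one another. Thus we also have $|\phi_i^\top(\phi_j-\bar\phi_B)|\le C$.

Set $D=\lceil\sqrt{d/n}\,\rceil$ and $d_0=d-1-144nD$. Then $D\to\infty$ and $d_0=(1-o(1))d$. Let $\Gamma$ have $d_0$ rows of independent standard normal entries, and define

$$X(a,v)=d_0^{-1}(\Gamma a)^\top(\Gamma v),\qquad z^0_{ij}=X(\phi_i,\phi_j).$$

The variable $X(a,v)$ has mean $a^\top v$ and variance at most $2\|a\|^2\|v\|^2/d_0$. When $\|a\|\|v\|=o(d_0)$, diagonalizing the Gaussian quadratic form gives

$$\begin{aligned}\ln\mathbb Ee^{X(a,v)}&=-\frac{d_0}2\sum_\pm\ln\Big(1-\frac{a^\top v\pm\|a\|\|v\|}{d_0}\Big)\\&=a^\top v+(1+o(1))\frac{(a^\top v)^2+\|a\|^2\|v\|^2}{2d_0}.\end{aligned}$$

Take $a=\phi_i$ and $v=\phi_j-\bar\phi_B$. Uniformly over $j\in B\in\mathcal P_i$, we obtain

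$$\ln\mathbb Ee^{z^0_{ij}-\bar z^0_{iB}}\le(1+o(1))\frac{\Delta^2}{2d}+C.\tag{20}$$

Conditionally on $\Gamma$, apply Lemma A.1 with $p=n$ and

$$t_{ij}=U(x_i,B)-\bar z^0_{iB}\qquad(j\in B\in\mathcal P_i).$$

The logits $z=z^0+y$ define a $0$-scale-free head of dimension at most $d$.

For $B\in\mathcal W_\ell(i)$ with parent $P$, both squares are unions of blocks, so

$$c_{iB}=U(x_i,B)-U(x_i,P)-X(\phi_i,\bar\phi_B-\bar\phi_P).$$

By (6) and (18), the mean of $c_{iB}$ is $O(s_\ell^{-1}+s_\ell^2/L^2)$. By (19), its variance is $O(\Delta/d)$. Summing over the at most 144 squares per level gives

$$\mathbb E\sum_\ell c_{i\ell}^2\le C(1+\Delta^2/d).\tag{21}$$

Finally, the weights $\widehat a_{ij}$ are deterministic, and (1) reads

$$K_i=\ln\sum_{B\in\mathcal P_i}\sum_{j\in B}\widehat a_{ij}\,e^{z^0_{ij}-\bar z^0_{iB}}\,e^{y_{ij}-t_{ij}}.$$

Apply Jensen's inequality over the signs, and take the factor $\exp(\sum_\ell c_{i\ell}^2/(2D))$ outside the logarithm. Then apply Jensen's inequality over $\Gamma$ to the remaining logarithm. By (20) and (21),

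$$\mathbb EK_i\le\frac{C(1+\Delta^2/d)}D+(1+o(1))\frac{\Delta^2}{2d}+C.$$

Since $D\to\infty$ and $\Delta^2/d\to\infty$, the right side is $(1+o(1))\alpha^2\ln^2N/(8d)$. Some outcome attains this bound for $\bar K$. ∎

### A.6 Scale-free heads in constant dimension

When $d$ is smaller than the number of levels, levels must share coordinates. We separate them by magnitude. To keep errors from accumulating, we pass each inherited error toward a block that the query will not subdivide.

*Proof of the upper bound in Theorem 4.1(a).* Let $\tau=\min\{1,\varepsilon/21\}$. By (8), there is a constant $C_1$ such that

$$|U(x_i,B)-U(x_i,P)|\le C_1-15$$

whenever $B\in\mathcal W_\ell(i)$ has parent $P$. We will choose an integer $h\ge1$ and a number $0<\theta\le1/2$, both independent of $N$ and $d$.

**Cells.** An $\ell$-cell is an aligned square of side $\max\{1,2^{-h}s_\ell\}$, labeled by its level $\ell$. For each cell $A$, fix the position $x_A$ of one of its tokens. Let $A^+$ be the cell of the next level containing $A$. An $\ell$-cell lies in a single level-$\ell$ square, so its tokens share their neighborhoods at levels $\ell$ and above. We denote these by $\mathcal N_\ell(A),\mathcal N_{\ell+1}(A)$, and so on.

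For $\ell<n$, call two $\ell$-cells *close* if their level-$(\ell+1)$ squares are at most two positions apart in each axis. Each cell is close to at most $D:=100\cdot4^h$ cells, including itself.

**Queries.** Put $g=\lfloor(d-1)/(2D)\rfloor$, which is positive when $C_0$ is large. Divide the levels $0,\dots,n-1$ into at most $g$ runs of at most $H=\lceil n/g\rceil$ consecutive levels. Assign mutually orthogonal subspaces of dimension $2D$ to the runs, and reserve a unit vector $e_0$ orthogonal to all of them.

For an $n$-cell $A$, let $q_A=U(x_A,\mathsf G)e_0$. For $\ell=n-1,\dots,0$, process the $\ell$-cells in any order. Choose a unit vector $\psi_A$ in the subspace for level $\ell$ that is orthogonal to

- $q_{(A')^+}$ for every $A'$ close to $A$, and
- every previously chosen $\psi_{A'}$ with $A'$ close to $A$.

There are at most $2D-1$ constraints, so such a vector exists. Set $q_A=q_{A^+}+\theta^{-\ell}\psi_A$. The query $q_i$ is the vector of the $0$-cell $\{i\}$.

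**Keys.** Set $\bar k_{\mathsf G}=e_0$. For a level-$(\ell+1)$ square $P$, let $\mathcal A(P)$ be the set of $\ell$-cells $A$ with $P\in\mathcal N_{\ell+1}(A)$. These cells are pairwise close. For each child $B$ of $P$, define

$$\bar k_B=\bar k_P+\theta^\ell\sum_{A\in\mathcal A(P)}c_{AB}\psi_A.$$

The coefficients, chosen below, satisfy $|c_{AB}|\le C_1$ and sum to zero over the children of $P$. The keys are the vectors at level $0$, and the zero sums ensure that each $\bar k_B$ is their mean over $B$. By orthogonality,

$$q_A^\top\bar k_B=q_A^\top\bar k_P+c_{AB}\qquad(A\in\mathcal A(P)).\tag{22}$$

The inner product of a level-$a$ query increment and a level-$b$ key increment vanishes unless $a$ and $b$ are in the same run. In all cases its magnitude is at most

$$C_1\sqrt D\,\theta^{b-a}.\tag{23}$$

Define the error $E(A,B)=q_A^\top\bar k_B-U(x_A,B)$. Let $A$ be an $\ell$-cell, let $A'\subseteq A$ be a cell of level at most $\ell$, and let $B$ be a level-$\ell$ square. Summing (23) over $a<\ell\le b$ and using (7) gives

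$$|E(A',B)-E(A,B)|\le4C_1\sqrt D\,\theta+C2^{-h}\le\tau.\tag{24}$$

The last inequality holds if we first choose $h$ large and then choose $\theta$ small. This estimate uses only coefficients at levels $\ell$ and above, so it is available during the descending induction that follows.

**Coefficients.** For $\ell\ge1$ and every $\ell$-cell $A$, we maintain two properties:

1. $E(A,B)=0$ for the level-$\ell$ square $B$ containing $A$.
2. $|E(A,B)|\le4\tau$ for every $B\in\mathcal N_\ell(A)$.

Both hold at the root. Suppose they hold at level $\ell+1$. Let $A$ be an $\ell$-cell, let $P\in\mathcal N_{\ell+1}(A)$, and put $\delta=E(A,P)$. Applying (24) to $A\subseteq A^+$ gives $|\delta|\le\tau$ if $A\subseteq P$, and $|\delta|\le5\tau$ otherwise.

For $\ell\ge1$, choose a child $B^*$ of $P$ as follows. If $A\subseteq P$, take a child that does not contain $A$. Otherwise, take a child outside $\mathcal N_\ell(A)$; a child on the far side of $P$ has this property. Set

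$$c_{AB}=U(x_A,B)-U(x_A,P)+\big(4\cdot\mathbf 1[B=B^*]-1\big)\delta.$$

These coefficients sum to zero and are bounded by $C_1$. By (22),

$$E(A,B)=4\delta\,\mathbf 1[B=B^*].$$

Both properties therefore persist, and every child satisfies $|E(A,B)|\le20\tau$. For $\ell=0$, set $c_{AB}=U(x_A,B)-U(x_A,P)$, which gives $E(A,B)=\delta$.

Now let $B\in\mathcal P_i$ have level $\ell$, and let $A$ be the $\ell$-cell containing $i$. We have shown that $|E(A,B)|\le20\tau$. One more application of (24) gives

$$|\bar z_{iB}-U(x_i,B)|\le21\tau\le\varepsilon.$$

Thus the head is $\varepsilon$-scale-free.

**Pooling error.** The coordinate $e_0$ contributes a constant to each row. By (23), all other coordinates together contribute at most $Cn\theta^{-H}$ in absolute value. Equation (1) gives

$$K_i\le\max_jz_{ij}-\min_jz_{ij}\le Cn\theta^{-H}.$$

Since $H\le1+Cn/d$, we conclude that $\ln\bar K\le C(\ln N/d+\ln\ln N)$. This completes the proof of Theorem 4.1. ∎

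### A.7 The dimension of the exact model

*Proof of Proposition 3.1.* Let $S\ge32$ be a constant power of two. Take the lower left corners $x_a$ of the $N/S^2$ aligned squares of side $S$, and define

$$M_{ab}=\sum_{t=0}^3(-1)^t\binom3t\ln\big\|x_b+(12+t,0)-x_a\big\|_2.$$

All these distances are at least 12, so the corresponding keys lie in pooled blocks. The third difference removes the offsets $b_i$. Thus $M$ arises from the logit matrix by selecting and rescaling rows and combining columns, and $\operatorname{rank}M\le d$.

Each diagonal entry is the same nonzero constant, because the third derivative of $\ln$ has a fixed sign. The off-diagonal entries are $O(\|x_a-x_b\|_2^{-3})$, so their absolute values sum to $O(S^{-3})$ in each row. For a large enough absolute constant $S$, the matrix is strictly diagonally dominant and hence nonsingular. Therefore $d\ge N/S^2$. ∎
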